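# On the size of lifted semidefinite representations of geometric means of several matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometric mean of two positive definite matrices is the largest solution of a *lifted* linear matrix inequality (LMI), obtained from a scalar LMI by substituting a real symmetric matrix for each variable. We prove that for $n$ matrices, permutation invariance makes lifted representations exponentially large. Let $G$ be a continuous, normalized mean that is jointly homogeneous and invariant under congruences and permutations, for instance any mean with the Ando–Li–Mathias properties. A lifted LMI that represents $G$ for positive definite matrices of all orders, exactly or within any constant factor, has $\Omega(1.2^n)$ block rows. No permutation symmetry of the LMI is assumed. Conversely, one mean in this class has an exact representation with $O(2^n n\log n)$ block rows. For the Karcher mean of $n\ge3$ matrices, no lifted LMI of any size achieves a constant factor. Moreover, an arbitrary semidefinite representation that achieves a fixed factor for all positive definite matrices of order $m$ must have size superlinear in $m$.

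**Keywords:** semidefinite representability, matrix geometric mean, Karcher mean, lower bounds

**AMS Classification:** 90C22, 47A64

## 1 Introduction

This article is about the cost of expressing a geometric mean of $n$ matrices by linear matrix inequalities (LMIs). We write $\mathbb S_m$ for the real symmetric matrices of order $m$, $\mathbb S_m^{++}$ for the positive definite ones, and $\preceq$ for the Löwner ordering.

For two matrices the cost is small. Sagnol [16] takes a semidefinite representation (SDR) of a scalar weighted geometric mean and replaces each variable by a symmetric block. He proves that the weighted matrix geometric mean is the largest solution of the resulting LMI. We call such an LMI *lifted*, and its *size* is the order of the scalar LMI. Related lifted constructions appear in [7, 9, 17].

For $n$ matrices, the same method gives a mean that depends on the order of its arguments. Sagnol therefore asks [16, Remark 4.7] whether some mean with the ten properties of Ando, Li and Mathias (ALM) [2] is the largest element of a semidefinite representable set. To be useful in optimization, such a representation must be small. Without permutation invariance, size $O(n\log n)$ is enough.

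We show that no small lifted representation exists. If a lifted LMI of size $r$ represents a permutation invariant mean (Definition 2.1) in all orders, even only within a constant factor, then
$$(r+n+2)^3\ \ge\ \binom{n}{\lceil n/4\rceil}$$
(Theorem 4.4). The factor may depend on $n$ in any way. In the other direction, a mean with all the ALM properties except possibly the determinant identity has an exact representation of size $O(2^nn\log n)$ (Proposition 4.7). The smallest size in our class of permutation invariant means is thus $2^{\Theta(n)}$.

For the Karcher mean [3, 11] of three or more matrices, no lifted LMI achieves a constant factor (Theorem 5.2). For this mean we also treat arbitrary SDRs. At a fixed factor, their size cannot be linear in the order of the matrices (Theorem 5.3). All approximations in this article are required to hold on the whole positive definite cone.

The closest earlier result is due to Poloni [13]. He shows that for $n>4$, compositions and limits cannot simplify the costly recursions of [2, 4], provided that their symmetries follow formally from those of their components. He conjectures that compositions have no other symmetries. Similarly, the lower bounds of Yannakakis [18] and of Fawzi, Saunderson and Parrilo [8] concern formulations that are themselves symmetric. Here only the function is assumed symmetric. For scalar geometric means, the bounds of Wang [17] on second-order cone representations are linear in $n$ and logarithmic in the denominator of the weights.

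Our proof first attaches a point of the simplex, called a weight, to each row of the LMI. We then build test matrices for any finite set of points. The mean blows up on a test placed at enough of the weights, and it stays bounded on a test placed away from the segments joining the weights. If the LMI is small, a random permutation turns a test of the first kind into one of the second kind.

## 2 Preliminaries

Throughout, $n\ge2$ and $A=(A_1,\dots,A_n)$. We identify symmetric matrices with bilinear forms and write $X[u]=u^TXu$. The probability simplex $\Delta\subset\mathbb R^n$ has vertices $e_1,\dots,e_n$ and barycenter $b$. For $c\in\mathbb R^n_{++}$, $t>0$ and $w,\ell\in\mathbb R^n$, we put $c^w=\prod_ic_i^{w_i}$ and $t^\ell=(t^{\ell_1},\dots,t^{\ell_n})$.

**Definition 2.1** (Mean). A *mean* is a family of continuous maps $G:(\mathbb S_m^{++})^n\to\mathbb S_m^{++}$, $m\ge1$, such that $G(I,\dots,I)=I$ and
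$$G(c_1SA_1S^T,\dots,c_nSA_nS^T)=c^b\,S\,G(A)\,S^T$$
for all $c\in\mathbb R^n_{++}$ and all invertible $S$. It is *symmetric* if it is invariant under permutations of $A_1,\dots,A_n$.

The ten ALM properties are consistency with scalars, joint homogeneity, permutation invariance, monotonicity, continuity from above, congruence invariance, joint concavity, self-duality, the determinant identity, and the arithmetic–geometric–harmonic inequality. A family with these properties is a symmetric mean, since concavity implies continuity.

**Definition 2.2** (Lifted representation). Matrices $F_0,\dots,F_n,F_T,F'_1,\dots,F'_d\in\mathbb S_r$ define a *lifted LMI of size $r$*. For $A\in(\mathbb S_m^{++})^n$, its solution set is
$$\mathcal S(A)=\Big\{T\in\mathbb S_m:\ \exists\, Y_k\in\mathbb S_m,\ \ F_0\otimes I+\sum_iF_i\otimes A_i+F_T\otimes T+\sum_kF'_k\otimes Y_k\succeq0\Big\}.$$
It *represents $G$ within the factor* $C\ge1$ if, for all $m$ and all $A\in(\mathbb S_m^{++})^n$:

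(i) every $T\in\mathcal S(A)$ satisfies $T\preceq C\,G(A)$;

(ii) some $T\in\mathcal S(A)$ satisfies $T\succeq G(A)$.

For $C=1$ this says that $G(A)=\max_\preceq\mathcal S(A)$, and we call the representation *exact*.

For $s\in[0,1]$, let $X\sharp_sY=X^{1/2}(X^{-1/2}YX^{-1/2})^sX^{1/2}$ and $\sharp=\sharp_{1/2}$. Jensen's inequality gives
$$(X\sharp_sY)[u]\le X[u]^{1-s}\,Y[u]^s.\tag{1}$$
By a theorem of Ando [1],
$$X\sharp Y=\max_\preceq\Big\{Z\in\mathbb S_m:\begin{pmatrix}X&Z\\Z&Y\end{pmatrix}\succeq0\Big\}.\tag{2}$$
More generally, let $s\in(0,1)$ be rational with denominator $\beta$. Then $X\sharp_sY$ is the largest solution of a lifted LMI of size $O(\log\beta)$ in which $X$ and $Y$ occur only as diagonal blocks [16, Proposition 4.2 and Theorem 4.4].

## 3 The weights of a representation

In this section we show that a representation can be made invariant under scalings at almost no cost.

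Let $W$ be a finite-dimensional real space. A *pair* of size $R$ consists of a subspace $\mathcal L\subset\mathbb S_R$ and a linear map $\pi:\mathcal L\to W$. We also write $\pi$ for $\pi\otimes\mathrm{id}$, and set
$$\mathcal P_k=\{\pi(\mathbf X):\ \mathbf X\in\mathcal L\otimes\mathbb S_k,\ \mathbf X\succeq0\}\subset W\otimes\mathbb S_k.$$
For $u\in\mathbb R^k$, the compression $\mathbf X[u]=(I\otimes u)^T\mathbf X(I\otimes u)$ belongs to $\mathcal L$.

A pair is *regular* if $\mathcal L$ contains a positive definite matrix and $\ker\pi$ contains no nonzero positive semidefinite matrix. By compactness, there is then a constant $\kappa$ such that
$$\operatorname{trace}X\le\kappa\|\pi(X)\|\qquad(X\in\mathcal L,\ X\succeq0).\tag{3}$$
Applying (3) to compressions shows that every $\mathcal P_k$ is closed.

We use two group actions:

(a) $\Gamma=\mathbb R^n_{++}$ acts on $W=\mathbb R^{n+1}$ by $(a,\tau)\mapsto(c_1a_1,\dots,c_na_n,c^b\tau)$.

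(b) The group $\Gamma$ of upper triangular $m\times m$ matrices with positive diagonal acts on $W=(\mathbb S_m)^{n+1}$ by $X\mapsto SXS^T$ in each component.

**Proposition 3.1.** *In either case, let $\mathcal C_k\subset\mathcal C'_k\subset W\otimes\mathbb S_k$, $k\ge1$, be closed $\Gamma$-invariant sets. Assume that $\mathcal C_1$ contains a nonzero point, and that $\mathcal C'_1$ lies in a closed convex cone $\mathcal K$ containing no line. Suppose that for every $M$ there are a finite-dimensional space $V$ and linear maps $F:V\to\mathbb S_{R'}$ and $\pi:V\to W$, with $R'\le R$, such that*
$$\mathcal C_k\subset\operatorname{cl}\{\pi(\mathbf v):\mathbf v\in V\otimes\mathbb S_k,\ F(\mathbf v)\succeq0\}\subset\mathcal C'_k\qquad(k\le M).\tag{4}$$
*Then there is a regular pair of size at most $R$ with $\mathcal C_k\subset\mathcal P_k\subset\mathcal C_k'$ for all $k$, together with a continuous representation $\rho$ of $\Gamma$ such that*
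$$\rho(\gamma)\mathcal L\rho(\gamma)^T=\mathcal L,\qquad \pi\big(\rho(\gamma)X\rho(\gamma)^T\big)=\gamma\,\pi(X).\tag{5}$$
*The matrix $\rho(\gamma)$ is diagonal for every $\gamma$ in case (a), and for every diagonal $\gamma$ in case (b).*

The proof is given in the appendix.

Fix a mean $G$, and let $\mathcal H_m^C$ be the closure of $\{(A,T):A\in(\mathbb S_m^{++})^n,\ T\preceq C\,G(A)\}$. By continuity, a point of $\mathcal H^C_m$ with all $A_i\succ0$ satisfies $T\preceq C\,G(A)$.

**Definition 3.2** (Graded pair). A *graded pair for $(G,C)$* is a regular pair with $\pi=(a_1,\dots,a_n,\tau):\mathcal L\to\mathbb R^{n+1}$ such that:

- $\mathcal H^1_1\subset\mathcal P_1$, and $\mathcal P_m\subset\mathcal H_m^C$ for all $m$;
- (5) holds for action (a) with $\rho(c)=D_c=\operatorname{Diag}(c^{w_1/2},\dots,c^{w_R/2})$.

The vectors $w_j\in\mathbb R^n$ are its *weights*. The pair is *complete* if $\mathcal H_m^1\subset\mathcal P_m$ for all $m$.

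**Corollary 3.3.** *Suppose that a lifted LMI of size $r$ satisfies (i) for all $m$, and (ii) for $m=1$. Then $(G,C)$ has a graded pair of size $R\le r+n+2$. If (ii) holds for all $m$, the pair can be chosen complete.*

*Proof.* Replace $F_0\otimes I$ by $F_0\otimes U$ and $T$ by $T'$, where $U$ and $T'$ are new variables. Append the constraints $U\succeq0$, $A_i\succeq0$ and $T'-T\succeq0$. The new LMI is homogeneous and has size $r+n+2$. Wherever (ii) holds, every $(A,T)$ with $T\preceq G(A)$ is feasible.

Conversely, take a feasible point. Add $\varepsilon$ times a scalar feasible point with $U=A_i=1$, tensored with $I$. Now $U$ and the $A_i$ are positive definite. A congruence by $U^{-1/2}$ and (i) give $T\preceq C\,G(A)$ at the perturbed point. Hence the original point lies in $\mathcal H_m^C$.

Apply Proposition 3.1 with $\mathcal C'_m=\mathcal H_m^C$. Take $\mathcal C_m=\mathcal H_m^1$ where (ii) holds, and $\mathcal C_m=\emptyset$ elsewhere. □

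We record three properties of a graded pair.

- Applying (3) to $D_cXD_c$ gives, for some $\kappa$ and all $X\succeq0$ in $\mathcal L$,
$$c^{w_j}X_{jj}\le\kappa\Big(\sum_ic_ia_i(X)+c^b|\tau(X)|\Big).\tag{6}$$
It follows that $w_j\in\Delta$. Otherwise, choose $\ell$ with $\ell\cdot w_j>\max_i\ell_i$, take $X\succ0$ and $c=t^\ell$, and let $t\to\infty$.

- Call the points $(w_j+w_k)/2$, with $j=k$ allowed, *midpoints*. Let $X^{(w)}$ retain the entries $X_{jk}$ whose midpoint is $w$, and be zero elsewhere. Then $D_cXD_c=\sum_wc^wX^{(w)}$. Since the functions $c\mapsto c^w$ are linearly independent, every $X\in\mathcal L$ satisfies
$$X^{(w)}\in\mathcal L,\qquad a_i(X^{(w)})=0\ \ (w\ne e_i),\qquad\tau(X^{(w)})=0\ \ (w\ne b).\tag{7}$$

- There is $X_0\in\mathcal L$ with
$$X_0\succ0,\qquad a_1(X_0)=\dots=a_n(X_0)=1,\qquad\tau(X_0)>0.\tag{8}$$
Indeed, start from a positive definite element and add a large multiple of a positive semidefinite preimage of $(1,\dots,1)$. Then rescale by some $D_c$. By (7) and (8), $e_1,\dots,e_n$ and $b$ are midpoints.

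## 4 The cost of permutation invariance

A *test at the points* $x_1,\dots,x_q\in\Delta$, where $q\ge0$, is a choice of nonempty finite sets of *labels*
$$\Omega_p\subset\{\ell\in\mathbb R^n:\ell\cdot x_p=1\},\qquad p=1,\dots,q.$$
It determines the vector space
$$\mathcal U=\Big\{u=\big(u_0,(u_{p\ell})_{p\le q,\,\ell\in\Omega_p}\big):\ \sum_{\ell\in\Omega_p}u_{p\ell}=u_0\text{ for every }p\Big\},$$
with the quadratic forms $Q[u]=u_0^2$ and $Q_{p\ell}[u]=u_{p\ell}^2$. We fix a basis of $\mathcal U$ and regard these forms as matrices. For $t\ge1$, define
$$A_i(t)=Q+\sum_p\sum_{\ell\in\Omega_p}t^{\ell_i}Q_{p\ell}\succ0,\qquad\Psi_G(t)=\max\{\tau:\tau Q\preceq G(A(t))\}.$$
The function $\Psi_G$ depends only on $G$ and the test.

Our first lemma gives a condition under which $\Psi_G$ is unbounded. The midpoint relations in it are those of Reznick's mediated sets [14]; see also [17].

**Lemma 4.1.** *Consider a graded pair for $(G,C)$ and a set $J$ of its row indices. Suppose that a function $\theta:\Delta\to\mathbb R$ satisfies $\theta(e_i)=0$ for all $i$, $\theta(b)>0$, and*
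$$\theta\Big(\frac{w_j+w_k}2\Big)=\frac{\theta(w_j)+\theta(w_k)}2\qquad(j,k\notin J).\tag{9}$$
*Then, for every test at the points $(w_j)_{j\in J}$, we have $\Psi_G(t)\to\infty$ as $t\to\infty$.*

*Proof.* Fix $s>1$ and put $X=\sum_ws^{\theta(w)}X_0^{(w)}$. By (7), $X\in\mathcal L$, $a_i(X)=1$ and $\tau(X)=s^{\theta(b)}\tau(X_0)$. By (9), the principal submatrix of $X$ outside $J$ is congruent to that of $X_0$, so it is positive definite. Hence $X+\lambda\sum_{j\in J}E_{jj}\succeq0$ for large $\lambda$, where $E_{jj}$ denotes a diagonal matrix unit.

Consider the element
$$\mathbf X=X\otimes Q+\sum_{j\in J}\sum_{\ell\in\Omega_j}(D_{t^\ell}X_0D_{t^\ell})\otimes Q_{j\ell}$$
of $\mathcal L\otimes\mathbb S_{\dim\mathcal U}$. Let $\eta>0$ be the least eigenvalue of $X_0$. For $\ell\in\Omega_j$ we have $\ell\cdot w_j=1$, so $D_{t^\ell}X_0D_{t^\ell}\succeq\eta tE_{jj}$. By the Cauchy–Schwarz inequality, $\sum_\ell Q_{j\ell}\succeq Q/|\Omega_j|$. Therefore, for large $t$,
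$$\mathbf X\succeq\Big(X+\sum_{j\in J}\frac{\eta t}{|\Omega_j|}E_{jj}\Big)\otimes Q\succeq0.$$
By (5) and (8), $\pi(\mathbf X)=(A(t),T)$ with $T\succeq\tau(X)Q$. Thus $C\Psi_G(t)\ge s^{\theta(b)}\tau(X_0)$ for large $t$. Since $s$ is arbitrary, the lemma follows. □

The next example shows how a permutation can remove this growth.

**Example 4.2.** Take $n=4$, the single point $x=(\frac12,\frac12,0,0)$, and the nine labels $(1+h,1-h,-3,-3)$ with $h=-2,-\frac32,\dots,2$. Then $A_1\sharp A_2\succeq tQ/9$ and $A_3\sharp A_4\succeq Q$, so
$$(A_1\sharp A_2)\sharp(A_3\sharp A_4)\succeq\tfrac{\sqrt t}{3}\,Q.$$
Now let $v_h\in\mathcal U$ have $u_0=1$, a one at the label indexed by $h$, and zeros elsewhere. By (1), the form $A_1\sharp A_3$ is at most $2$ at $v_{-2}$. It is at most $2/t$ on each consecutive difference between $v_{-2}$ and $v_0$. Hence it is bounded at $v_0$. The same holds for $A_2\sharp A_4$, starting from $v_2$. Consequently, the test stays bounded for $(A_1\sharp A_3)\sharp(A_2\sharp A_4)$. □

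To generalize this, let $\mathcal I$ be a nonempty finite family of closed segments in $\Delta$, possibly degenerate, none of which contains any $x_p$. Every affine function on $\Delta$ is the restriction of a linear one. By strict separation, we can thus choose vectors $\ell_{p,I}$ with
$$\ell_{p,I}\cdot x_p=1,\qquad\ell_{p,I}\cdot y\le-1\quad(y\in I).$$
Subdivide each segment $[\ell_{p,I},\ell_{p,I'}]$ into pieces of length at most $\frac12$ in the maximum norm. Let $\Omega_p$ consist of all the subdivision points, including the endpoints. We call this the test *avoiding* $\mathcal I$.

For $I\in\mathcal I$, let $v_I\in\mathcal U$ have $u_0=1$, a one at $\ell_{p,I}$ for each $p$, and zeros elsewhere. A *step with label $\ell$* is a vector $\delta\in\mathcal U$ whose only nonzero coordinates are $u_{p\ell}=1$ and $u_{p\ell'}=-1$, where $\|\ell-\ell'\|_\infty\le\frac12$. Directly from the definitions,
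$$Q[\delta]=0,\qquad A_i(t)[\delta]\le2t^{\ell_i+1/2},\qquad A_i(t)[v_I]\le1+q/t\ \text{ if }e_i\in I.\tag{10}$$
Following the subdivisions, one $p$ at a time, we also obtain:

$(\ast)$ If $y\in I\cap I'$, then $v_I-v_{I'}$ is a finite sum of steps, independent of $t$, whose labels satisfy $\ell\cdot y\le-1$.

**Lemma 4.3.** *Consider a complete graded pair for $(G,C)$. Let $x_1,\dots,x_q\in\Delta$ lie on none of the segments $[w_j,w_k]$. For the test avoiding these segments, $\limsup_{t\to\infty}\Psi_G(t)\le C$.*

*Proof.* The implied constants below do not depend on $t$. By completeness, there is $\mathbf X\succeq0$ in $\mathcal L\otimes\mathbb S_{\dim\mathcal U}$ with $\pi(\mathbf X)=(A(t),\Psi_G(t)Q)$. Its blocks $\mathbf X_{jk}$ are symmetric bilinear forms, and $\mathbf X_{jk}=\mathbf X_{kj}$. A Gram factorization gives linear maps $g_j$ from $\mathcal U$ to a Euclidean space such that
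$$\mathbf X_{jk}(u,u')=\langle g_j(u),g_k(u')\rangle=\langle g_k(u),g_j(u')\rangle.\tag{11}$$
Let $\delta$ be a step with label $\ell$. Apply (6) to $\mathbf X[\delta]$ with $c=t^{-\ell}$. By (10),
$$\|g_j(\delta)\|=O\big(t^{\,\ell\cdot w_j/2+1/4}\big).\tag{12}$$

Write $v_{jk}=v_{[w_j,w_k]}$, $z_j=g_j(v_{jj})$ and $N=1+\max_j\|z_j\|$. By $(\ast)$ with $y=w_j$ and by (12), we have $g_j(v_{jk})=z_j+O(t^{-1/4})$. Consequently,
$$\mathbf X_{jk}[v_{jk}]=\langle z_j,z_k\rangle+O(Nt^{-1/4}).\tag{13}$$

For each midpoint $w$, choose one pair of indices with that midpoint, and denote its vector by $v_w$. We claim that every pair $(j,k)$ with midpoint $w$ satisfies
$$\mathbf X_{jk}[v_w]=\langle z_j,z_k\rangle+O(Nt^{-1/4}).\tag{14}$$
By $(\ast)$, $v_w-v_{jk}$ is a sum of steps whose labels satisfy $\ell\cdot w\le-1$. Let $\delta,\delta'$ be two of them, possibly equal, with labels $\ell,\ell'$. At least one of $\ell\cdot w_j$ and $\ell\cdot w_k$ is at most $-1$. Using the corresponding expression in (11), we get
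$$\mathbf X_{jk}(\delta,v_{jk})=O(Nt^{-1/4}).$$
Multiplying the two expressions in (11), we also get
$$\mathbf X_{jk}(\delta,\delta')^2\le\|g_j(\delta)\|\,\|g_k(\delta)\|\,\|g_j(\delta')\|\,\|g_k(\delta')\|=O\big(t^{\,\ell\cdot w+\ell'\cdot w+1}\big)=O(t^{-1}).$$
Expanding $\mathbf X_{jk}[v_w]$ around $v_{jk}$ and using (13) now proves (14).

We assemble the different compressions into one matrix,
$$\widehat X=\sum_w\big(\mathbf X[v_w]\big)^{(w)}.$$
By (7) and (10), $\widehat X\in\mathcal L$, $a_i(\widehat X)\le1+q/t$ and $\tau(\widehat X)=\Psi_G(t)$. By (14), there is $\varepsilon\ge0$ with $\varepsilon=O(Nt^{-1/4})$ such that
$$\widehat X+\varepsilon X_0\succeq\big(\langle z_j,z_k\rangle\big)_{j,k}\succeq0.$$
Since $\mathcal P_1\subset\mathcal H^C_1$, it follows that
$$0<\Psi_G(t)+\varepsilon\tau(X_0)\le C(1+q/t+\varepsilon).\tag{15}$$
Inequality (3) now gives $(N-1)^2=O(1+Nt^{-1/4})$. Hence $N$ is bounded and $\varepsilon\to0$, and (15) proves the lemma. □

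We can now prove the main result.

**Theorem 4.4** (Exponential lower bound). *Let $G$ be a symmetric mean of $n$ matrices. If a lifted LMI of size $r$ represents $G$ within some factor $C<\infty$, then*
$$(r+n+2)^3\ge\binom n{\lceil n/4\rceil}.\tag{16}$$
*In particular $r=\Omega(1.2^n)$, uniformly in $G$ and $C$.*

*Proof.* By Corollary 3.3, there is a complete graded pair of size $R\le r+n+2$. Put $B=\binom n{\lceil n/4\rceil}$ and suppose that $R^3<B$.

Call a point of $\Delta$ *flat* if more than $3n/4$ of its coordinates are equal, and let $J=\{j:w_j\text{ is not flat}\}$. Let $\theta(y)$ be the value taken by more than half of the coordinates of $y$, or $0$ if there is no such value. Then $\theta(e_i)=0$ and $\theta(b)=1/n$. Two flat points take their dominant values on a common set of more than $n/2$ coordinates, so (9) holds. By Lemma 4.1, every test at $(w_j)_{j\in J}$ is unbounded.

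Let $j\in J$, and group the coordinates of $w_j$ by value. Some union of groups has between $n/4$ and $3n/4$ elements. Indeed, take a group of size at least $n/4$ if there is one, and otherwise add groups until $n/4$ is reached. Distinct images of this union under permutations yield distinct images of $w_j$. Hence the orbit of $w_j$ has at least $B$ points.

The orbit lies on a sphere, so a segment contains at most two of its points. The segments $[w_k,w_{k'}]$ together thus contain at most $R^2$ of them. For a uniformly random permutation $\sigma$, the probability that some $\sigma w_j$, $j\in J$, lies on one of the segments is at most $R^3/B<1$. Fix $\sigma$ for which this does not happen.

By Lemma 4.3, some test at $(\sigma w_j)_{j\in J}$ is bounded as $t\to\infty$. Applying $\sigma^{-1}$ to its labels gives a test at $(w_j)_{j\in J}$. This only permutes the matrices $A_i(t)$, so it leaves $\Psi_G$ unchanged. This contradiction proves (16).

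Finally, $B\ge(4/3^{3/4})^n/(n+1)$ and $(4/3^{3/4})^{1/3}>1.2$. □

**Corollary 4.5.** *Let a mean $G$ have an exact lifted representation whose size violates (16). Then there is no constant $C$ such that $G(A_{\sigma(1)},\dots,A_{\sigma(n)})\preceq C\,G(A)$ for all $m$, $A$ and $\sigma$.*

*Proof.* Otherwise, the average $\widetilde G$ of the permuted copies of $G$ is a symmetric mean with $\widetilde G\preceq CG\preceq C^2\widetilde G$. After rescaling $F_T$, the LMI represents $\widetilde G$ within the factor $C^2$. □

**Corollary 4.6.** *Consider a straight-line program with the operations $X\sharp Y$, $(X^{-1}+Y^{-1})^{-1}$ and $\alpha X+\beta Y$, where $\alpha,\beta>0$ are constants. If its output lies between $G$ and $CG$ in all orders, for a symmetric mean $G$ and a constant $C$, then it has $\Omega(1.2^n)$ operations.*

*Proof.* The result of each operation is the largest solution $Z$ of a lifted LMI of size at most two. For $\sharp$ this is (2), and for a linear combination it is clear. For the parallel sum we use the standard equivalence
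$$Z\preceq\Big(\sum_iX_i^{-1}\Big)^{-1}\iff\operatorname{Diag}(X_1,\dots,X_k)-\mathbf 1\mathbf 1^T\otimes Z\succeq0.\tag{17}$$
Each of these LMIs remains valid when its inputs increase. Introduce one variable and one LMI for each operation. By induction, every feasible variable is at most its true value, and the true values are feasible. Now apply Theorem 4.4. □

The same composition argument applies to the representation of $\sharp_s$ recalled in Section 2. It gives size $O(n\log n)$ for the inductive mean $(\cdots((A_1\sharp A_2)\sharp_{1/3}A_3)\cdots)\sharp_{1/n}A_n$ of [15], which is not symmetric. It also shows that exponential size suffices for a symmetric mean. For this we combine the step of Bini, Meini and Poloni [4] with the geometric mean of the arithmetic and harmonic means, studied in [10].

**Proposition 4.7.** *There is a symmetric mean with an exact lifted representation of size $O(2^nn\log n)$. It has all the ALM properties except possibly the determinant identity.*

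*Proof.* Put $G_{\{i\}}=A_i$. For $S\subset\{1,\dots,n\}$ with $|S|=k\ge2$, define
$$X_{S,i}=G_{S\setminus\{i\}}\,\sharp_{1/k}\,A_i,\qquad G_S=\Big(\frac1k\sum_{i\in S}X_{S,i}\Big)\ \sharp\ \Big(\frac1k\sum_{i\in S}X_{S,i}^{-1}\Big)^{-1}.$$
We take $G=G_{\{1,\dots,n\}}$ and argue by induction on $k$.

All the operations are continuous, monotone, concave and congruence invariant, and the recursion commutes with permutations. Scaling each $A_i$ by $c_i$ multiplies every $X_{S,i}$ by $\prod_{j\in S}c_j^{1/k}$. For commuting inputs, every $X_{S,i}$ equals $\prod_{j\in S}A_j^{1/k}$. Inverting the inputs inverts and exchanges the two arguments of the outer $\sharp$, which gives self-duality. Moreover,
$$G_S\preceq\frac1k\sum_{i\in S}X_{S,i}\preceq\frac1k\sum_{i\in S}A_i,$$
and the harmonic bound follows by self-duality.

By Section 2 and (17), each set $S$ contributes $O(k\log k)$ block rows. □

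## 5 The Karcher mean

The Karcher mean $\Lambda(A)$ is the unique positive definite solution $X$ of $\sum_i\log(X^{-1/2}A_iX^{-1/2})=0$. It has the ten ALM properties [3, 11], and by uniqueness it respects direct sums. Since $y^s\ge1+s\log y$, the matrix $X=\Lambda(A)$ satisfies
$$X\preceq\frac1n\sum_iX\sharp_sA_i\qquad(0<s\le1).\tag{18}$$
This is the comparison with the power means of Lim and Pálfia [12]. Taking $s=1$ and rescaling each $A_i$ by $1/A_i[u]$ gives
$$\Lambda(A)[u]\le\prod_iA_i[u]^{1/n}.\tag{19}$$
We call the union of the segments $[b,e_i]$ the *star*.

**Lemma 5.1.** *Let $x_1,\dots,x_q\in\Delta$ lie outside the star. For the test avoiding the segments $[b,e_i]$, the function $\Psi_\Lambda(t)$ is bounded as $t\to\infty$.*

*Proof.* Every label satisfies $\ell\cdot b\le-1$. Choose $s\in(0,1)$ so small that $\ell\cdot((1-s)b+se_i)\le-\frac34$ for all labels $\ell$ and all $i$. Put $X=\Lambda(A(t))$, $M_i=X\sharp_sA_i(t)$ and $v_i=v_{[b,e_i]}$.

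By (1), (10) and (19), both $X[\delta]$ and $M_i[\delta]$ are at most $2t^{-1/4}$ for every step $\delta$. Let $\mu=X[v_1]^{1/2}$, so that $\mu^2\ge\Psi_\Lambda(t)$. By $(\ast)$,
$$X[v_i]^{1/2}=\mu+o(1),\qquad M_i[v_i]^{1/2}=M_i[v_1]^{1/2}+o(1).$$
By (18), some $i$ satisfies $\mu^2\le M_i[v_1]$. Applying (1) and (10) at $v_i$, we obtain
$$\mu\le(\mu+o(1))^{1-s}(1+q/t)^{s/2}+o(1).$$
Hence $\mu$ is bounded. □

**Theorem 5.2.** *For $n\ge3$ and $C<\infty$, there is no graded pair for $(\Lambda,C)$. Consequently, no lifted LMI represents $\Lambda$ within a constant factor, even if (ii) is required only for scalars.*

*Proof.* Suppose that a graded pair exists. Let $J$ index its weights outside the star, and put $\theta(y)=\min_iy_i$. A point of the star attains its minimum on at least $n-1$ coordinates. Since $n\ge3$, any two such points attain their minima at a common coordinate, so (9) holds. Lemmas 4.1 and 5.1 now contradict each other. The second statement follows from Corollary 3.3. □

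Finally, we allow arbitrary SDRs, which may depend on $m$ in any way. The size of such an SDR is the order of its LMI.

**Theorem 5.3.** *Fix $n\ge3$ and $C\ge1$. Let $r(m)$ be the least size of an SDR of a set $\mathcal P\subset(\mathbb S_m)^{n+1}$ such that, for all $A\in(\mathbb S_m^{++})^n$ and $T\in\mathbb S_m$,*
$$T\preceq\Lambda(A)\ \Longrightarrow\ (A,T)\in\mathcal P\ \Longrightarrow\ T\preceq C\,\Lambda(A).$$
*Put $r(m)=\infty$ if there is none. Then $r(m)/m\to\infty$.*

*Proof.* Suppose that $r(m)\le Km$ for some $K$ and infinitely many $m$, and fix such an $m$. Homogenize the SDR with a nonnegative scalar variable, and append the constraints $A_i\succeq0$. The closure of the resulting projection lies between $\mathcal H_m^1$ and $\mathcal H_m^C$. The latter set lies in the cone $\{A_i\succeq0,\ T\preceq\frac Cn\sum_iA_i\}$, which contains no line.

Apply Proposition 3.1 with action (b), imposing no condition for $k>1$. We obtain a regular pair $(\mathcal L,\pi)$ of size $R\le(K+n+1)m$ that satisfies (5) and whose image lies between $\mathcal H_m^1$ and $\mathcal H_m^C$. Write $\rho(\operatorname{Diag}s)=\operatorname{Diag}(s^{\mu_1},\dots,s^{\mu_R})$. By (3), $s^{2\mu_j}=O(\sum_hs_h^2)$ for all $s\in\mathbb R^m_{++}$. As after (6), each $\mu_j$ is therefore a probability vector.

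Let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$. For some $h>m/2$, the set $J=\{j:\mu_j=f_h\}$ has at most $2R/m$ elements. Keep $s_h=1$ and let the other coordinates of $s$ tend to zero in (5). This shows that the $J\times J$ block of any $X\in\mathcal L$, padded with zeros, belongs to $\mathcal L$ and has image $\pi(X)[f_h]\otimes f_hf_h^T$.

Let $\mathcal L'$ be the space of these blocks, and define $\pi':\mathcal L'\to\mathbb R^{n+1}$ by $\pi(X)=\pi'(X)\otimes f_hf_h^T$. The image of the positive semidefinite part of $\mathcal L'$ contains $\mathcal H_1^1$.

For $k<h$, put $N_k=d\rho(f_kf_h^T)$. This matrix sends vectors of weight $\mu$ to vectors of weight $\mu+f_k-f_h$. The $h$-th coordinate of every weight lies in $[0,1]$, so $N_kN_{k'}=0$. For $u=f_h+\sum_{k<h}u_kf_k$, it follows that
$$\rho\big(I+(u-f_h)f_h^T\big)=I+\sum_{k<h}u_kN_k.$$
For $u\in\operatorname{span}(f_1,\dots,f_h)$, let $\Phi(u)$ consist of the columns $J$ of $u_hI+\sum_{k<h}u_kN_k$. Then, for all $X\in\mathcal L'$,
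$$\Phi(u)X\Phi(u)^T\in\mathcal L,\qquad\pi\big(\Phi(u)X\Phi(u)^T\big)=\pi'(X)\otimes uu^T.\tag{20}$$
For $u_h=1$ this is (5). It extends to all $u$ by homogeneity and continuity.

Let $M\le h$, and let $\mathbf X\in\mathcal L'\otimes\mathbb S_M$ be positive semidefinite, with image $(A,T)$. Since $\Phi$ is linear, the formula $\mathbf\Phi(x\otimes u)=\Phi(u)x$ defines a linear map on $\mathbb R^J\otimes\mathbb R^M$. The tensors $X\otimes uu^T$ span $\mathcal L'\otimes\mathbb S_M$. By (20), $\mathbf\Phi\mathbf X\mathbf\Phi^T$ is thus a positive semidefinite element of $\mathcal L$ with image $(A\oplus0,T\oplus0)$.

Add a positive semidefinite preimage of $(\varepsilon I,\dots,\varepsilon I,0)$. Since $\Lambda$ respects direct sums, we obtain $T\preceq C\Lambda(A_1+\varepsilon I,\dots,A_n+\varepsilon I)$. Hence $(A,T)\in\mathcal H^C_M$.

We have constructed pairs of size at most $2(K+n+1)$ with $\mathcal H_1^1\subset\mathcal P_1$ and $\mathcal P_M\subset\mathcal H_M^C$ for all $M\le m/2$. Since $m$ is arbitrarily large, Proposition 3.1 with action (a) yields a graded pair for $(\Lambda,C)$. This contradicts Theorem 5.2. □

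**Remark 5.4.** Theorem 4.4 uses the symmetry of the auxiliary matrices, in (11), and it uses test matrices of large order. It therefore does not cover nonsymmetric auxiliary matrices, or representations designed for one fixed order $m$. We do not know whether an exponential bound holds for every symmetric mean in those settings.

## Appendix

The following proof is modelled on Borel's fixed point theorem. Its normalization plays the role of the rescaling in [6]. Monomial structure in semidefinite representations also appears, in a qualitative form, in [5].

*Proof of Proposition 3.1.*

**Regularity.** Fix $M$, and choose $(V,F,\pi)$ satisfying (4) with the smallest possible size. Replace $V$ by the span of the vectors $v$ with $F(v)\succeq0$. No feasible $\mathbf v\in V\otimes\mathbb S_k$ is lost, because all its compressions lie in this span.

Choose a feasible $v_0$ for which $F(v_0)$ has maximal rank. Every $F(v)$ vanishes on $\ker F(v_0)$, so minimality gives $F(v_0)\succ0$.

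Suppose that $\pi(v)=0$ and $0\ne F(v)\succeq0$. Compress the LMI to $\ker F(v)$. If $\mathbf v$ satisfies the compressed LMI and $\varepsilon>0$, then $\mathbf v+(\varepsilon v_0+\lambda v)\otimes I$ satisfies the original LMI for large $\lambda$. The closures in (4) are therefore unchanged, which contradicts minimality.

Finally, $F(v)=0$ implies $\pm\pi(v)\in\mathcal K$, and hence $\pi(v)=0$. Thus $\pi$ factors through $\mathcal L=F(V)$, and we obtain a regular pair.

**Compactness.** Fix a linear form $\nu$ that is positive on $\mathcal K\setminus\{0\}$. For a regular pair with $\mathcal P_1\subset\mathcal K$, the function
$$\log\det X-\nu(\pi(X))\tag{21}$$
has a unique maximizer $X_*$ among the positive definite elements of $\mathcal L$. After the congruence by $X_*^{-1/2}$, the pair is *normal*, meaning that $I\in\mathcal L$ and $\operatorname{trace}=\nu\circ\pi$ on $\mathcal L$. Normal pairs are regular, and any congruence between two of them is orthogonal.

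For a normal pair and $H\in\mathcal L$ with $-I\preceq H\preceq I$, the point $\pi(I+H)$ lies in the compact set $\mathcal K\cap\{\nu\le2R\}$. So the maps $\pi$ are uniformly bounded. Identifying a pair with the graph of $\pi$, we see that the normal pairs of size at most $R$ have limit points in a finite union of Grassmannians, and these limits are normal pairs.

The inclusions $\mathcal C_k\subset\mathcal P_k\subset\mathcal C'_k$ pass to such limits. For the first, all preimages of a fixed point have the same trace, so a subsequence of positive semidefinite preimages converges. For the second, a positive definite element of the limit space is a limit of positive definite elements, and these are dense in its positive semidefinite part.

Letting $M\to\infty$, we conclude that the normal pairs of size at most $R$ that satisfy the inclusions for all $k$ form a nonempty compact set $\mathfrak M$.

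**A fixed point.** For $\gamma\in\Gamma$, send $(\mathcal L,\pi)$ to the normalization of $(\mathcal L,\gamma\pi)$. This operation preserves $\mathfrak M$ and is semialgebraic. It is continuous, because the maximum in (21) is nondegenerate. It induces an action of $\Gamma$ on the compact Hausdorff space of orthogonal congruence classes in $\mathfrak M$.

There is a chain of normal subgroups $\{1\}=\Gamma_0\subset\dots\subset\Gamma_d=\Gamma$ in which $\Gamma_k$ is generated by $\Gamma_{k-1}$ and a one-parameter group $p(t)$ that varies a single entry $t$. In case (b), take the off-diagonal entries first, by decreasing distance from the diagonal.

Suppose that the class of a pair is fixed by $\Gamma_{k-1}$. Its images under $p(t)$ form a semialgebraic curve in a compact set, so they converge as $t\to\infty$. By normality and continuity, the class of the limit is fixed by $\Gamma_{k-1}$. It is also fixed by each $p(s)$, which only reparametrizes the curve of classes. By induction, some pair $(\mathcal L,\pi)\in\mathfrak M$ has a class fixed by $\Gamma$.

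**The representation.** The couples $(g,\gamma)$ with $g$ invertible, $g\mathcal Lg^T=\mathcal L$ and $\pi(gXg^T)=\gamma\pi(X)$ form a Lie group $\widetilde\Gamma$. By the previous step, it projects onto $\Gamma$. The kernel consists of orthogonal matrices, so its Lie algebra $\mathfrak k$ consists of skew-symmetric matrices.

The invariant form $\operatorname{trace}(NN')$, taken on first components, is negative definite on $\mathfrak k$. The orthogonal complement of $\mathfrak k$ is therefore an ideal that projects isomorphically onto the Lie algebra of $\Gamma$. Since $\Gamma$ is simply connected, this splitting integrates to a representation $\rho$ satisfying (5).

Let $\xi$ be a diagonal element of the Lie algebra of $\Gamma$ (any element in case (a)). Write the real Jordan decomposition of $N=d\rho(\xi)$ as $N_h+N_e+N_u$. The three parts commute, $N_h$ is diagonalizable over $\mathbb R$, $N_e$ is semisimple with imaginary spectrum, and $N_u$ is nilpotent.

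The operator $(X,z)\mapsto(NX+XN^T,\xi z)$ preserves the graph of $\pi$. So do its Jordan parts, which are polynomials in it. Since $\xi$ acts diagonalizably over $\mathbb R$ on $W$, both $N_e$ and $N_u$ belong to $\mathfrak k$. A skew-symmetric nilpotent matrix vanishes, so $N_u=0$. Also $0=\operatorname{trace}(NN_e)=\operatorname{trace}N_e^2$, so $N_e=0$.

The commuting matrices $d\rho(\xi)$ are thus simultaneously diagonalizable over $\mathbb R$. A final congruence of the pair makes them diagonal. □
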